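\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\e}{\varepsilon}
\newcommand{\Th}{\Theta}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{\bf Stochastic Linear-Quadratic Problems with Random Coefficients:
When the Optimal Feedback Survives Sampling and Delay of the State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
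The optimal control of a uniformly convex stochastic linear-quadratic problem with bounded random coefficients is a linear feedback whose gain $\Th$ may be unbounded. We ask whether the cost approaches its minimum when this gain is applied to a sampled or delayed state and the step $h$ tends to zero. It need not. Under the standard definiteness condition, with only the terminal weight random, the cost can grow like $e^{c/h}$. Let $D$ be the coefficient of the control in the diffusion. Among problems with uniformly positive control weight $R$ and nonnegative Riccati solution $P$, the critical size of $\|P\|_\infty\|DR^{-1}D^\top\|_\infty$ for sampling is shown to be asymptotic to $4\pi^2/(3\log n)$ as the state dimension $n$ tends to infinity. For delay it lies asymptotically between $2\pi/\log n$ and $\pi^2/\log n$. For general, possibly indefinite, uniformly convex problems, the cost converges if the short-time BMO norm of $D\Th$ is less than $1/2$, and this constant cannot be increased.

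\medskip
\noindent{\bf Keywords.} stochastic linear-quadratic control, random coefficient, closed-loop representation, sampled state, small delay, Carleson embedding.

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 49N10, 49N35, 93C57, 60G44.

\section{Introduction}

Let $W$ be a one-dimensional standard Brownian motion on a complete probability space $(\Omega,\cF,\mathbb P)$, and let $\{\cF_t\}$ be its augmented natural filtration. On a fixed interval $[0,T]$ we consider the state equation
\begin{equation}\label{state}
dX=(AX+Bu)\,ds+(CX+Du)\,dW,\qquad X(0)=x\in\R^n,
\end{equation}
and the cost functional
\begin{equation}\label{cost}
J(x;u)=\E\Big[\la GX(T),X(T)\ra+\int_0^T\big(\la QX,X\ra+2\la SX,u\ra+\la Ru,u\ra\big)ds\Big].
\end{equation}
The control ranges over the space $\cU$ of progressively measurable $\R^m$-valued processes with $\E\int_0^T|u|^2ds<\infty$, and $V(x)=\inf_{u\in\cU}J(x;u)$. Two assumptions are always in force.
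\begin{itemize}
\item[\bf(A1)] $A,B,C,D,Q,S,R$ are bounded and progressively measurable, $G$ is bounded and $\cF_T$-measurable, and $G,Q,R$ are symmetric.
\item[\bf(A2)] There is $\lambda>0$ with $J(0;u)\ge\lambda\,\E\int_0^T|u|^2ds$ for all $u\in\cU$.
\end{itemize}
Sun, Xiong, and Yong \cite{SXY} proved that the optimal control then has the closed-loop representation $u^*=\Th X^*$, with
\begin{equation}\label{gain}
\Th=-H^{-1}(B^\top P+D^\top PC+D^\top\Lambda+S),\qquad H=R+D^\top PD.
\end{equation}
Here $(P,\Lambda)$ is the solution of the stochastic Riccati equation that represents the value. The process $P$ is bounded, but $\Lambda$ and $\Th$ need not be.

A controller acts on a measurement of the state, and the measurement is slightly out of date. Call a progressively measurable process $\phi$ with $0\le\phi(s)\le s$ a {\it lag}, and write $|\phi|$ for the essential supremum of $s-\phi(s)$. Let $u^\phi$ be the control obtained by closing \eqref{state} with
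\begin{equation}\label{loop}
u(s)=\Th(s)X(\phi(s)).
\end{equation}
Only the state is lagged; the gain is evaluated at the current time. We set $J(x;u^\phi)=\infty$ if $u^\phi\notin\cU$. The two basic lags are {\it sampling}, $\phi(s)=h\lfloor s/h\rfloor$, and {\it delay}, $\phi(s)=(s-h)^+$. The corresponding controls are denoted by $u^{\rm s}_h$ and $u^{\rm d}_h$.

\begin{definition}
The problem {\it tolerates sampling} if $J(x;u^{\rm s}_h)\to V(x)$ as $h\downarrow0$ for every $x$. It {\it tolerates delay} if the same holds for $u^{\rm d}_h$. It {\it tolerates all lags} if $\sup_{|\phi|\le h}J(x;u^\phi)\to V(x)$ for every $x$.
\end{definition}

Our question is which problems have these properties. All problems with a bounded gain do, so the question does not arise for deterministic coefficients.

\medskip

The study of random coefficients goes back to Bismut \cite{Bismut}. Tang \cite{Tang} solved the Riccati equation under the {\it standard condition}
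\begin{equation}\label{standard}
G\ge0,\qquad Q\ge0,\qquad S=0,\qquad R\ge\lambda I\ \hbox{ for some }\lambda>0.
\end{equation}
Indefinite weights were treated by Du \cite{Du} and in \cite{SXY}, and recently with jumps by Ding, Wen, Xiong, and Zhang \cite{DWXZ}. In these works the feedback acts on the exact state. The discussion closest to ours is that of L\"u, Wang, and Zhang \cite[Remark 1.2 and Example 6.2]{LWZ}. They showed that $\int_0^T|\Th|^2ds$ can be unbounded, and questioned whether such a gain withstands a small additive error in the state. By Lemma \ref{lem:bmo} below, a prescribed continuous adapted error with square-integrable supremum adds only a square-integrable term to the control. A lag is more delicate, because the error is produced by the loop and fed back into it.

Two related phenomena are known. Arbitrarily small delays can destabilize boundary feedbacks for hyperbolic equations \cite{Datko,LRW}, and Euler's scheme can diverge in mean square for equations with superlinear coefficients \cite{HJK}. Our systems are linear and finite-dimensional, and the horizon is finite. We know of no earlier study of \eqref{loop} with the gain \eqref{gain}.

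\medskip

Our main results concern problems that also satisfy the following assumption, which is a consequence of \eqref{standard}.
\begin{itemize}
\item[\bf(A3)] $R$ is uniformly positive definite and $P\ge0$.
\end{itemize}
We define the {\it coupling} of such a problem, using operator norms, by
$$\e=\|P\|_\infty\,\|DR^{-1}D^\top\|_\infty.$$
Let $\e_n^{\rm s}$ (respectively, $\e_n^{\rm d}$) be the infimum of the couplings of all problems with state dimension $n$ that satisfy (A1)--(A3) and do not tolerate sampling (respectively, delay). We prove that these numbers are positive and finite, and that
\begin{equation}\label{main}
\lim_{n\to\infty}\e_n^{\rm s}\log n=\frac{4\pi^2}{3},\qquad
2\pi\le\liminf_{n\to\infty}\e_n^{\rm d}\log n\le\limsup_{n\to\infty}\e_n^{\rm d}\log n\le\pi^2.
\end{equation}
The counterexamples behind \eqref{main} all belong to the simplest class,
\begin{equation}\label{model}
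dX=u\,dW,\qquad J(x;u)=\E\Big[\la GX(T),X(T)\ra+\int_0^T|u|^2ds\Big],\qquad G\ge0,
\end{equation}
for which $\e=\|G\|_\infty$. In this class the optimal state stays within $\e|x|$ of $x$, and doing nothing costs at most $\e|x|^2$. Nevertheless, for any $\e>0$ and $n$ large, the sampled optimal feedback can cost $e^{c/h}$ for all small $h$. This is the fastest possible order of growth.

Without (A3) we measure the gain directly. Let $\beta_\delta$ be the least constant such that
$\E[\int_\sigma^{(\sigma+\delta)\wedge T}\|D\Th\|^2ds\,|\,\cF_\sigma]\le\beta_\delta^2$
for all stopping times $\sigma\le T$, and put $\beta=\lim_{\delta\downarrow0}\beta_\delta$. We show that all lags are tolerated when $\beta<1/2$, and that $1/2$ cannot be replaced by a larger number.

\medskip

The logarithm in \eqref{main} is that of the matrix Carleson embedding theorem of Katz \cite{Katz} and Nazarov, Pisier, Treil, and Volberg \cite{NPTV}. Our embedding lemma follows their idea of combining stopping times with a Rademacher--Menshov argument. It gets the constant $1/\pi$ from the classical square-root factorization of Landau \cite{Landau}. Our counterexamples reveal a matrix one row at a time with random signs, as Mei \cite{Mei} does for paraproducts. The constant $4\pi^2/3$ reflects, in addition, the optimality of the gain. Completing squares shows that three controls associated with a sampled loop have nearly the same norm. The loop can become unstable only if they form a nearly equilateral triangle, and this requires a rotation by $2\pi/3$. The same triangle underlies the $60^\circ$ phase margin of the deterministic regulator \cite{SA}.

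\medskip

Section \ref{sec:pre} contains preliminary estimates. The convergence results are proved in Section \ref{sec:conv}, and the counterexamples of the form \eqref{model} are constructed in Section \ref{sec:div}. Section \ref{sec:half} shows that $1/2$ is sharp. A scalar example and some remarks occupy Sections \ref{sec:ex} and \ref{sec:rem}.

\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The symbol $\|\cdot\|_2$ denotes the $L^2$ norm of a random variable, or of a process on the time interval under discussion, and $\E_\sigma=\E[\,\cdot\,|\cF_\sigma]$. The letters $K$ and $c$ denote positive constants that may change from line to line.

The following is what we use from \cite[Sections 5 and 6]{SXY}.

\begin{lemma}\label{lem:sxy}
Let {\rm(A1)--(A2)} hold. There is a bounded, continuous, adapted, symmetric process $P$ such that $\la P(t)\xi,\xi\ra$ is the minimal conditional cost from the state $\xi$ at time $t$. The process $H$ in \eqref{gain} is uniformly positive definite, and for a square-integrable symmetric $\Lambda$,
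\begin{equation}\label{sre}
dP=\big[\Th^\top H\Th-(PA+A^\top P+C^\top PC+\Lambda C+C^\top\Lambda+Q)\big]ds+\Lambda\,dW,\qquad P(T)=G.
\end{equation}
For each $x$ there is a unique optimal control $u^*\in\cU$, and $u^*=\Th X^*$.
\end{lemma}

Since $J(x;\cdot)$ is quadratic and is minimized at $u^*$,
\begin{equation}\label{excess}
\lambda\|u-u^*\|_2^2\le J(x;u)-V(x)=J(0;u-u^*)\le K\|u-u^*\|_2^2,\qquad u\in\cU.
\end{equation}
Both parts of the next lemma are standard. The first is the conditional form of \cite[Lemma 4.1]{Du}.

\begin{lemma}\label{lem:bmo}
{\rm(i)} $\E_\sigma\int_\sigma^T(|\Lambda|^2+|\Th|^2)ds\le K$ for all stopping times $\sigma\le T$.

{\rm(ii)} Let $a\ge0$ be progressively measurable with $\E_\sigma\int_\sigma^Ta\,ds\le k$ for all such $\sigma$. If $Y\ge0$ is continuous, adapted, and nondecreasing, then $\E\int_0^TaY\,ds\le k\,\E Y(T)$.
\end{lemma}

\begin{proof}
(i) Choose $c$ with $P+cI\ge0$. By \eqref{sre}, the bounded process $|P+cI|^2$ has drift at least $|\Lambda|^2-K(1+|\Lambda|)$. Localization gives the bound for $\Lambda$, and $|\Th|\le K(1+|\Lambda|)$.

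(ii) We have $\int_0^TaYds=Y(0)\int_0^Ta\,ds+\int_0^T(\int_r^Ta\,ds)\,dY(r)$. Under the expectation, $\int_r^Ta\,ds$ can be replaced by its optional projection, which is at most $k$.
\end{proof}

For any lag, the system \eqref{state}, \eqref{loop} has a unique continuous adapted solution. It is obtained by Picard iteration between successive stopping times at which $\int(1+|\Th|^2)ds$ has grown by a small fixed amount. In particular $\int_0^T|u^\phi|^2ds<\infty$ a.s.

\begin{proposition}\label{prop:upper}
Let {\rm(A1)--(A2)} hold and $0<h\le T$. Then $u_h^{\rm s}$ and $u_h^{\rm d}$ belong to $\cU$, and their costs are at most $e^{K/h}|x|^2$.
\end{proposition}

\begin{proof}
Let $Y_k=\sup_{r\le kh\wedge T}|X(r)|$. On $[kh,(k+1)h)$ both controls satisfy $|u|\le|\Th|Y_k$, so their norm there is at most $K\|Y_k\|_2$ by Lemma \ref{lem:bmo} (i). The usual estimate for \eqref{state} gives $\|Y_{k+1}\|_2\le K\|Y_k\|_2$. Iterate at most $2T/h$ times.
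\end{proof}

\section{Convergence of the Lagged Feedback}\label{sec:conv}

A {\it sampling lag} is a lag of the form $\phi=\sigma_k$ on $[\sigma_k,\sigma_{k+1})$, where $0=\sigma_0\le\sigma_1\le\cdots$ are stopping times that a.s.\ reach $T$ after finitely many steps. This section is devoted to the following theorem.

\begin{theorem}\label{thm:conv}
Let {\rm(A1)--(A2)} hold.
\begin{enumerate}
\item[\rm(i)] If $\beta<1/2$, the problem tolerates all lags.
\item[\rm(ii)] If {\rm(A3)} holds and $\e<2/(7+\pi^{-1}\log n)$, the problem tolerates all lags.
\item[\rm(iii)] For each $\kappa\in(0,4\pi^2/3)$ there is $n_0$, depending only on $\kappa$, with the following property. If $n\ge n_0$, {\rm(A3)} holds, and $\e\le\kappa/\log n$, then $J(x;u^\phi)\to V(x)$ uniformly over sampling lags as $|\phi|\to0$.
\end{enumerate}
\end{theorem}

Three lemmas precede the proof. A {\it $\delta$-interval} is an interval $[t,\tau]$ in which $t$ is deterministic and $\tau$ is a stopping time with $t\le\tau\le(t+\delta)\wedge T$. To a square-integrable control $w$ on $[t,\tau]$ we attach the martingale
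\begin{equation}\label{Z}
Z(s)=\int_t^{(s\vee t)\wedge\tau}Dw\,dW.
\end{equation}
Note that $Z(\phi)=Z(\phi\vee t)$. The first lemma reduces the theorem to an inequality on short intervals, in the spirit of the slicing arguments of \cite{DT}.

\begin{lemma}\label{lem:reduce}
Let $\Phi$ be a family of lags. Suppose there are $c_0,\delta_0>0$ such that
\begin{equation}\label{coercive}
\|w-\Th Z(\phi)\|_2\ge c_0\|w\|_2
\end{equation}
on every $\delta_0$-interval, for all $w$ and all $\phi\in\Phi$. Then $u^\phi\in\cU$ for $\phi\in\Phi$, and $J(x;u^\phi)\to V(x)$ uniformly over $\phi\in\Phi$ as $|\phi|\to0$.
\end{lemma}

\begin{proof}
Put $w=u^\phi-u^*$ and $Y=X-X^*$. Then $Y$ is the state driven by $w$ from $0$, and
$$w=\Th Y(\phi)+v,\qquad v=\Th\,[X^*(\phi)-X^*].$$
The process $v$ is dominated by $2|\Th(s)|\sup_{r\le s}|X^*(r)|$, which is square-integrable by Lemma \ref{lem:bmo}. As $X^*$ is continuous, dominated convergence gives $\sup_{|\phi|\le h}\|v\|_2\to0$. By \eqref{excess}, it suffices to prove $\|w\|_2\le K\|v\|_2$ with $K$ independent of $\phi$.

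Let $\theta\le T$ be a stopping time with $\int_0^\theta|w|^2ds$ bounded, and let $y(t)=\|w{\bf1}_{[0,t\wedge\theta]}\|_2$. Fix $t<T$ and $\delta\le\delta_0\wedge1$. Define $Z$ by \eqref{Z} with $\tau=(t+\delta)\wedge(\theta\vee t)$. Before time $t$ we have $Y-Z=Y$, and on $[t,\tau]$,
$$d(Y-Z)=(AY+Bw)ds+CY\,dW.$$
Hence the supremum of $|Y-Z|$ over $[0,(t+\delta)\wedge\theta]$ has $L^2$ norm at most $Ky(t)+K\sqrt\delta\,y(t+\delta)$. Since $w-\Th Z(\phi)=v+\Th\,(Y-Z)(\phi)$, Lemma \ref{lem:bmo} and \eqref{coercive} give
$$c_0\,[y(t+\delta)-y(t)]\le\|v\|_2+Ky(t)+K\sqrt\delta\,y(t+\delta).$$
For a small fixed $\delta$ this yields $y(t+\delta)\le K[y(t)+\|v\|_2]$. Finitely many steps give $y(T)\le K\|v\|_2$, and we let $\theta\uparrow T$.
\end{proof}

When (A3) holds and $D\not\equiv0$, we replace $u$ by $R^{1/2}u$ and multiply the state by a constant. This does not affect \eqref{loop}, and it reduces the problem to the case
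\begin{equation}\label{normal}
R=I,\qquad\|D\|\le1,\qquad0\le P\le\e I.
\end{equation}
The next lemma is where the optimality of $\Th$ enters.

\begin{lemma}\label{lem:energy}
Assume \eqref{normal} and let $\gamma>\sqrt{1+\e}-1$. If $\delta$ is small enough, the following hold on every $\delta$-interval $[t,\tau]$.
\begin{enumerate}
\item[\rm(i)] For all stopping times $\sigma$ with $t\le\sigma\le\tau$,
\begin{equation}\label{carleson}
\E_\sigma\int_\sigma^\tau\Th^\top\Th\,ds\le\gamma^2I.
\end{equation}
\item[\rm(ii)] For every $w$ with $\|w\|_2=1$ and every sampling lag $\psi$,
\begin{equation}\label{isometry}
(1+\gamma)^{-1}\le\|w-\Th\,[Z-Z(\psi)]\|_2\le1+\gamma.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:bmo} (i), $\E_\sigma\int_\sigma^\tau(1+|\Lambda|)ds\le K\sqrt\delta$. Also $H\Th+D^\top\Lambda$ is bounded, and $I\le H\le(1+\e)I$.

(i) Put $N=(I+P)^{-1}$. From $H\ge D^\top(I+P)D$ we get $DH^{-1}D^\top\le N$. Up to terms bounded by $K(1+|\Lambda|)$, the drift of $P$ is $\Th^\top H\Th\ge\Th^\top\Th$, and the drift of $N$ is
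$$N\Lambda(N-DH^{-1}D^\top)\Lambda N\ge0.$$
Thus $I+P+(1+\e)N$ has drift at least $\Th^\top\Th-K(1+|\Lambda|)I$. Its spectrum lies in $[2\sqrt{1+\e},\,2+\e]$, an interval of length $(\sqrt{1+\e}-1)^2<\gamma^2$. This proves (i).

(ii) Let $\sigma_k$ be the sampling times, truncated to $[t,\tau]$, and put $Y=Z-Z(\psi)$. Between two sampling times, $|w|^2$ plus the drift of $\la PY,Y\ra$ equals
$$\la H(w-\Th Y),w-\Th Y\ra+O\big((1+|\Lambda|)|Y|^2+|Y||w|\big).$$
Since $|Y(s)|\le2\sup_{r\le s}|Z(r)|$, Lemma \ref{lem:bmo} shows that all these terms are integrable and that the expected integral of the error is $O(\sqrt\delta)$. Summing over $k$ gives
$$\|H^{1/2}(w-\Th Y)\|_2^2=1+\sum_k\E\big|P(\sigma_{k+1})^{1/2}[Z(\sigma_{k+1})-Z(\sigma_k)]\big|^2+O(\sqrt\delta).$$
The sum lies in $[0,\e]$ by orthogonality of martingale increments. As $1+\e<(1+\gamma)^2$, \eqref{isometry} follows.
\end{proof}

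Condition \eqref{carleson} controls $\Th\xi$ for a vector $\xi$ known in advance. The third lemma bounds the loss when the vector moves.

\begin{lemma}\label{lem:embed}
Assume \eqref{carleson}. Let $Z$ be a continuous $\R^n$-valued martingale on $[t,\tau]$ with $Z(t)=0$ and $\|Z(\tau)\|_2\le1$. There are stopping times $t=\tau_0\le\tau_1\le\cdots$, a.s.\ eventually equal to $\tau$, with the following property. For a lag $\phi$ with $\phi\ge t$ on $[t,\tau)$ and an integer $p\ge1$, define $\phi_p(s)=\tau_{jp}$ when $\tau_{jp}\le\phi(s)<\tau_{(j+1)p}$. Then
\begin{align}
\|\Th\,[Z(\phi)-Z(\phi_1)]\|_2&\le3\gamma,\label{emb1}\\
\|\Th\,[Z(\phi_p)-Z(\phi_{pq})]\|_2&\le(2+\pi^{-1}\log q)\,\gamma,\qquad p,q\ge1,\label{emb2}\\
\|\Th Z(\phi_p)\|_2&\le2\gamma,\qquad p\ge n.\label{emb3}
\end{align}
\end{lemma}

\begin{proof}
Put $Y(s)=1+\sup_{t\le r\le s}|Z(r)|$, so that $\|Y(\tau)\|_2\le3$. Let $\tau_{j+1}$ be the first time after $\tau_j$ at which $|Z-Z(\tau_j)|=Y(\tau_j)/\sqrt n$, or $\tau$ if there is none. Then $|Z(\phi)-Z(\phi_1)|\le Y/\sqrt n$. The trace of \eqref{carleson} gives $\E_\sigma\int_\sigma^\tau|\Th|^2ds\le n\gamma^2$, and \eqref{emb1} follows from Lemma \ref{lem:bmo} (ii).

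For the other two bounds we use \eqref{carleson} in the form
\begin{equation}\label{test}
\E\int_\sigma^\tau|\Th\xi|^2ds\le\gamma^2\,\E\big[|\xi|^2{\bf1}_{\{\sigma<\tau\}}\big]\qquad\hbox{for $\cF_\sigma$-measurable }\xi.
\end{equation}
The increments $d_i=Z(\tau_{ip})-Z(\tau_{(i-1)p})$ are orthogonal, and $\sum_i\E|d_i|^2\le1$.

Let $a_k=4^{-k}\binom{2k}{k}$ be the Taylor coefficients of $(1-z)^{-1/2}$. Then $\sum_{k=i}^ja_{j-k}a_{k-i}=1$ for $i\le j$. Since $a_k^2\le1/(\pi k)$, we have $A_q:=\sum_{k<q}a_k^2\le2+\pi^{-1}\log q$. For $bq<k\le(b+1)q$ define the $\cF_{\tau_{kp}}$-measurable vector $\xi_k=\sum_{i=bq+1}^ka_{k-i}d_i$. Orthogonality gives $\sum_k\E|\xi_k|^2\le A_q$. If $\phi_p(s)=\tau_{jp}$ and $b=\lfloor j/q\rfloor$, then
$$Z(\phi_p(s))-Z(\phi_{pq}(s))=\sum_{i=bq+1}^jd_i=\sum_{k=bq+1}^ja_{j-k}\,\xi_k.$$
By the Cauchy--Schwarz inequality, the squared length of $\Th(s)$ times this vector is at most $A_q\sum_k|\Th(s)\xi_k|^2{\bf1}_{\{\tau_{kp}\le s\}}$. By \eqref{test}, the expected integral of this is at most $A_q^2\gamma^2$, which is \eqref{emb2}.

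Finally let $p\ge n$, and write $Z(\tau_{jp})=d_j+Z(\tau_{(j-1)p})$ for $j\ge1$. By \eqref{test} with $\sigma=\tau_{jp}$, the terms $d_j$ together contribute at most $\gamma$ to the norm in \eqref{emb3}. On $\{\tau_{jp}<\tau\}$, the choice of the stopping times gives
$$|Z(\tau_{(j-1)p})|^2\le\sum_{i=(j-1)p+1}^{jp}|Z(\tau_i)-Z(\tau_{i-1})|^2.$$
So the remaining terms also contribute at most $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
In each case we verify \eqref{coercive}. The case $D\equiv0$ is covered by (i), so we may assume \eqref{normal} in (ii) and (iii).

(i) Choose $\delta$ with $2\beta_\delta<1$, and put $v=w-\Th Z(\phi)$. Lemma \ref{lem:bmo} and Doob's inequality give
$$\|Dw\|_2\le\|Dv\|_2+2\beta_\delta\|Dw\|_2,\qquad\|w\|_2\le\|v\|_2+K\|Dw\|_2.$$
Hence $\|w\|_2\le K\|v\|_2$.

(ii) Choose $\gamma>\e/2\ge\sqrt{1+\e}-1$ with $(7+\pi^{-1}\log n)\gamma<1$, and let $\|w\|_2=1$. Add \eqref{emb1}, \eqref{emb2} with $(p,q)=(1,n)$, and \eqref{emb3} with $p=n$. The result is $\|\Th Z(\phi)\|_2\le(7+\pi^{-1}\log n)\gamma<1$.

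(iii) Take $\gamma=\kappa/(2\log n)$, which exceeds $\sqrt{1+\e}-1$, and let $\|w\|_2=1$. Fix $\vartheta$ with $\kappa/(2\pi)<\vartheta<2\pi/3$. We first show that for large $n$, the angle in $L^2$ between $w$ and $w-\Th Z$ is at most $\vartheta$.

Let $k=\lceil\sqrt{\log n}\,\rceil$ and $q=\lceil n^{1/k}\rceil$. Apply Lemma \ref{lem:embed} to the lag $\iota(s)=s$, for which every $\iota_p$ is a sampling lag. Consider the chain
$$w_{-1}=w,\qquad w_i=w-\Th\,[Z-Z(\iota_{q^i})]\quad(0\le i\le k),\qquad w_{k+1}=w-\Th Z.$$
By \eqref{isometry}, all its members have norm at least $(1+\gamma)^{-1}$; for $w_{k+1}$, take $\psi\equiv0$. By Lemma \ref{lem:embed}, the first link has length at most $3\gamma$, the last at most $2\gamma$, and each of the other $k$ at most $(2+\pi^{-1}\log q)\gamma$. As $n\to\infty$, each of these bounds tends to $0$ and their sum tends to $\kappa/(2\pi)$. Two vectors of norm at least $(1+\gamma)^{-1}$ at distance $l$ make an angle of at most $2\arcsin((1+\gamma)l/2)$. The claim follows from the triangle inequality for angles.

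Projection on the bisector now gives $\|w+w_{k+1}\|_2\ge[1+(1+\gamma)^{-1}]\cos(\vartheta/2)$. For any sampling lag $\phi$,
$$w-\Th Z(\phi)=(w+w_{k+1})-\big(w-\Th\,[Z-Z(\phi)]\big).$$
The upper bound in \eqref{isometry} therefore yields
$$\|w-\Th Z(\phi)\|_2\ge[1+(1+\gamma)^{-1}]\cos(\vartheta/2)-(1+\gamma).$$
As $n\to\infty$, the right-hand side tends to $2\cos(\vartheta/2)-1>0$. All the lower bounds imposed on $n$ depend only on $\kappa$.
\end{proof}

\section{Divergence under the Standard Condition}\label{sec:div}

We now show that Theorem \ref{thm:conv} (iii) is sharp, and that delay is harmful at a smaller coupling.

\begin{theorem}\label{thm:div}
{\rm(i)} Let $\kappa>4\pi^2/3$. For every sufficiently large $n$ there are a problem \eqref{model} in $\R^n$ with $\|G\|_\infty\le\kappa/\log n$, a unit vector $x$, and $c>0$ such that $J(x;u_h^{\rm s})\ge e^{c/h}$ for all sufficiently small $h>0$.

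{\rm(ii)} If $\kappa>\pi^2$, the same statement holds with $u_h^{\rm d}$ in place of $u_h^{\rm s}$.
\end{theorem}

The proof is given after three lemmas. We begin by solving \eqref{model}. Let $N(t)=\E_t[(I+G)^{-1}]$. The conditional cost from $(t,\xi)$ is $\E_t\la(I+G)X(T),X(T)\ra-|\xi|^2$, and $X(T)$ can be any square-integrable vector with conditional mean $\xi$. The minimum is attained at $X(T)=N(T)N(t)^{-1}\xi$. Therefore
\begin{equation}\label{explicit}
P=N^{-1}-I,\qquad X^*(t)=N(t)N(0)^{-1}x,\qquad\Th\,dW=dN\,N^{-1},
\end{equation}
and $\e=\|G\|_\infty$. Conversely, let $N$ be any symmetric martingale with $a_-I\le N\le a_+I$, where $a_->0$. Then $G=a_+N(T)^{-1}-I$ satisfies $0\le G\le(a_+/a_--1)I$, and its optimal gain is given by the last formula in \eqref{explicit}. So our task is to construct $N$.

\medskip

On an interval $[s_0,s_1)$, the integral $\int_{s_0}^s(s_1-r)^{-1/2}dW(r)$ is a Brownian motion run with a clock that tends to infinity. Let $b$ be this process stopped on leaving $(b_-,b_+)$, where $b_-<0<b_+$. A {\it move} from $N_0$, with direction $\Delta$ and endpoints $b_\pm$, is the martingale $N=N_0+b\Delta$. Its {\it outcome} is the endpoint $b_*$ that is reached. Let $\chi$ be the triangular probability density on $[b_-,b_+]$ with its peak at $0$. Then $L=\int dN\,N^{-1}$ satisfies
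\begin{equation}\label{mean}
\bar L:=\E[L\,|\,b_*]=b_*\int_{b_-}^{b_+}\Delta(N_0+y\Delta)^{-1}\chi(y)\,dy.
\end{equation}
Indeed, $L$ and $b_*$ are centered and $b_*$ takes two values, so $\bar L=b_*\,\E[Lb_*]/\E[b_*^2]$. It remains to use It\^o's isometry and the fact that the expected occupation density of $b$ is proportional to $\chi$.

A {\it cycle} is a finite sequence of moves starting from $N=I$, whose directions and endpoints are functions of the earlier outcomes. The moves are grouped into consecutive {\it rounds} $1,\dots,\ell$, some of which may be empty. There is an event called {\it success}, determined by the outcomes, on which the cycle ends at $N=I$. Let $L_k$ be the integral of $dN\,N^{-1}$ over round $k$. For an integer $r\ge1$, consider
\begin{equation}\label{recursion}
X_k=X_{k-1}+L_kX_{k-r},\qquad X_k=x\ \hbox{ for }k\le0.
\end{equation}
Given all the outcomes, the paths of the moves are independent, and each is conditioned only on its own outcome. Hence the conditional means $\bar X_k$ given the outcomes satisfy \eqref{recursion} with the contribution of each move replaced by \eqref{mean}.

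We call the cycle {\it $r$-expanding} if its last $r-1$ rounds are empty and there are a unit vector $x$ and $\varrho>0$ such that
$$|\bar X_\ell|\ge\varrho\ \hbox{ on success},\qquad\mathbb P(\hbox{success})\,\varrho^2>1.$$

\begin{lemma}\label{lem:renew}
Suppose there is an $r$-expanding cycle along which $a_-I\le N\le a_+I$, with $a_->0$. Then there are a problem \eqref{model} with $\|G\|_\infty\le a_+/a_--1$ and $c>0$ such that $J(x;u_h^{\rm d})\ge e^{c/h}$ for all small $h$. If $r=1$, the same bound holds for $u_h^{\rm s}$.
\end{lemma}

\begin{proof}
Repeat the cycle, and freeze $N$ at the end of the first unsuccessful repetition. Before each repetition, conjugate the cycle by an orthogonal matrix that takes $x$ to the direction of the current $\bar X$. This matrix depends only on earlier outcomes. Because of the empty rounds, the last $r$ states are equal whenever a repetition starts. With $p=\mathbb P(\hbox{success})$, Jensen's inequality shows that $\E|X|^2\ge(p\varrho^2)^M$ after $M$ repetitions.

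We now place the rounds in time. Let $\delta_j=3T/j$, and choose disjoint events $\Omega_j\in\cF_{T/2}$ with $\mathbb P(\Omega_j)=1/(j(j+1))$, $j\ge1$. Keep $N=I$ on $[0,T/2]$. On $\Omega_j$, assign the rounds to consecutive cells $[k\delta_j,(k+1)\delta_j]\subset[T/2,T]$, and perform the moves of each round in the middle third of its cell. Schedule as many complete repetitions as fit; their number is at least $c_1j$ for large $j$, with $c_1>0$. This defines a bounded continuous martingale $N$, and hence $G$. Outside the middle thirds, $\Th=0$ and the state is constant.

For small $h$ there is $j$ with $(r-\frac23)\delta_j\le h\le(r-\frac13)\delta_j$, since $\delta_{j+1}/\delta_j\to1$. If $s$ is in the middle third of cell $k$, then $s-h$ lies between the middle thirds of cells $k-r$ and $k-r+1$. So on $\Omega_j$ the delayed loop is exactly \eqref{recursion}.

For sampling, choose instead $j$ with $\delta_{j+1}<h\le\delta_j$. Then $\delta_j-h<\delta_j^2/(3T)$, so $(k-\frac13)\delta_j<kh\le k\delta_j$ whenever $k\delta_j\le T$. Thus the state is sampled once between consecutive rounds and never during a round. On $\Omega_j$ the sampled loop is \eqref{recursion} with $r=1$.

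In both cases $j$ is comparable to $1/h$, and
$$J\ge\E\int_0^T|u|^2ds=\E|X(T)|^2-1\ge\frac{(p\varrho^2)^{c_1j}}{j(j+1)}-1.\qedhere$$
\end{proof}

A Hermitian matrix on $\C^d$ is a real symmetric matrix on $\R^{2d}$ with the same spectrum, so we may work over $\C$. The next lemma turns a nearly unitary triangular matrix into a sequence of moves. Let $e_k$ denote the coordinate vectors.

\begin{lemma}\label{lem:realize}
There are absolute constants $\eta_0,K>0$ with the following property. Let $\Gamma\in\C^{d\times d}$ be strictly lower triangular, with $\|(I-\Gamma)^{\pm1}\|\le1+\eta$ and $0<\eta\le\eta_0$. Then there are $d$ moves starting from $I$, with outcomes $\varsigma_1,\dots,\varsigma_d\in\{\pm1\}$, and one further closing move, such that:
\begin{enumerate}
\item[\rm(a)] $N>0$ and $\|N^{\pm1}\|\le1+2\eta+K\eta^2$ throughout.
\item[\rm(b)] With $\Sigma={\rm diag}(\varsigma_k)$, the $k$th move satisfies $\bar L\xi=(\Sigma\Gamma\Sigma\xi)_k\,e_k$ whenever $\xi_k=0$.
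\item[\rm(c)] The closing move ends at $I$ with probability $\eta/(1+\eta)$, and it has $\|\bar L\|\le1/2$.
\end{enumerate}
If row $k$ of $\Gamma$ vanishes, the $k$th move is omitted and $\varsigma_k=1$.
\end{lemma}

\begin{proof}
Let the row vector $g_k^*$ consist of the first $k-1$ entries of row $k$ of $\Gamma$. Put $M=(I-\Gamma)^{-1}(I-\Gamma^*)^{-1}$. The matrix $(I-\Gamma)M$ is upper triangular, so $I-\Gamma$ and $(I-\Gamma)(I-M)$ agree below the diagonal. Since $\|I-M\|\le K\eta$, it follows that $|g_k|\le K\eta$.

We describe the $k$th move when all earlier outcomes are $+1$. In general it is conjugated by the diagonal matrix of the earlier signs. Before the move, $N=N_k\oplus I$, where $N_k$ has size $k-1$. For a number $c_k\in(0,1]$ to be chosen, set $g=c_kg_k$, $f=N_kg$, and $\mu=g^*N_kg$. The move has endpoints $\pm1$ and affects only the leading $k\times k$ block, on which
$$N(b)=\begin{pmatrix}N_k&bf\\ bf^*&1\end{pmatrix},\qquad
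\Delta N(b)^{-1}=\frac1{1-b^2\mu}\begin{pmatrix}-bfg^*&f\\ g^*&-b\mu\end{pmatrix}.$$
The second formula is checked by multiplying on the right by $N(b)$. Its diagonal blocks are odd in $b$, so they do not contribute to \eqref{mean}. The upper right block annihilates vectors with $\xi_k=0$. Thus (b) holds provided
$$c_k\int_{-1}^1\frac{1-|y|}{1-y^2c_k^2\mu_k}\,dy=1,\qquad\hbox{where }\mu_k=g_k^*N_kg_k.$$
If $\mu_k<1$, the intermediate value theorem gives a solution $c_k\in[1-\mu_k,1]$.

Let $F$ be the leading $k\times k$ block of $I-{\rm diag}(c_j)\Gamma$. Taking Schur complements successively gives
$$FN_{k+1}F^*={\rm diag}(1-c_j^2\mu_j)_{j\le k}.$$
Suppose $\|N_j\|\le2$ for $j\le k$. Then $\mu_j\le K\eta^2$, and $F$ is within $K\eta^2$ of the leading block of $I-\Gamma$. By triangularity, that block and its inverse have norm at most $1+\eta$. Hence $\|N_{k+1}^{\pm1}\|\le1+2\eta+K\eta^2\le2$, with $K$ independent of $k$, and the induction continues. The two endpoints of a move are unitarily equivalent, and the intermediate values are their convex combinations. This proves (a) for the first $d$ moves.

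The closing move has direction $\Delta=I-N$ and endpoints $-\eta$ and $1$. Since $\|\Delta\|\le3\eta$, it preserves (a) with a larger $K$, and (c) follows from \eqref{mean}.
\end{proof}

\begin{lemma}\label{lem:zero}
Let $F$ be bounded and analytic in the unit disc, with $F(0)=1$ and $F(z_0)=0$ for some $z_0\in(0,1)$. If $1/F=\sum_ky_kz^k$ near $0$, then for every $d\ge1$,
$$\Big(\sum_{k<d}|y_k|^2\Big)^{1/2}\ge\frac{z_0^{-d}\sqrt{1-z_0}}{\sup|F|}.$$
\end{lemma}

\begin{proof}
We have $F(z)\sum_{k<d}y_kz^k=1+\sum_{k\ge d}f_kz^k$, and $\sum|f_k|^2\le\sup|F|^2\sum_{k<d}|y_k|^2$ by Parseval's identity. Evaluate at $z_0$ and apply the Cauchy--Schwarz inequality.
\end{proof}

For $f$ bounded and analytic in the disc, let $\mathsf T_d(f)$ be the $d\times d$ lower triangular Toeplitz matrix of its Taylor coefficients. The map $\mathsf T_d$ is multiplicative, and $\|\mathsf T_d(f)\|\le\sup|f|$.

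\begin{proof}[Proof of Theorem \ref{thm:div}]
It suffices to work in a real dimension at most $n$, since $G$ can be extended by zero.

\smallskip
(i) Let $\alpha>0$ be small, let $q=\lceil\alpha^{-2}e^{\pi/(3\alpha)}\rceil$, and write
$$f(z)=(1-z)^{i\alpha}=\sum_kf_kz^k.$$
In the disc, $|f|^{\pm1}\le e^{\pi\alpha/2}$. For $k\ge1$ we have $|f_k|=\frac\alpha k\prod_{1\le j<k}(1+\alpha^2/j^2)^{1/2}\le2\alpha/k$.

\smallskip
{\it Step 1: a rotation by $\pi/3$ within one round.}
For $|\vartheta-\pi/3|\le\alpha$, put
$$a=1-e^{-\vartheta/\alpha},\qquad\mathsf V=\mathsf T_q\big(f(a\,\cdot)\big),\qquad v=q^{-1/2}(1,\dots,1)^\top.$$
Then $f(a)=e^{-i\vartheta}$ and $\|\mathsf V^{\pm1}\|\le e^{\pi\alpha/2}$. Shifting $v$ by $k$ places in either direction changes it by at most $\sqrt{k/q}$. Hence both $|\mathsf Vv-e^{-i\vartheta}v|$ and $|\mathsf V^*v-e^{i\vartheta}v|$ are at most
\begin{equation}\label{eigen}
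\sum_{k\ge1}\frac{2\alpha a^k}{\sqrt{kq}}\le\frac{K\alpha}{\sqrt{q(1-a)}}\le K\alpha^2.
\end{equation}
So $\nu=v^*\mathsf Vv=e^{-i\vartheta}+O(\alpha^2)$. By continuity we can fix $\vartheta$ in the given range so that ${\rm Re}\,\nu=1/2$. Then
\begin{equation}\label{nu}
\frac{\nu-1}{\nu}=-\frac{\bar\nu}{\nu}=e^{-i\vartheta'},\qquad\vartheta'=\frac\pi3+O(\alpha).
\end{equation}

{\it Step 2: a second rotation across rounds.}
Regard $\C^q\otimes\C^q$ as $q$ blocks of length $q$, numbered $0,\dots,q-1$. Let $\Pi=I-vv^*$, and define the strictly lower triangular matrix $\Gamma$ by
$$I-\Gamma={\rm diag}(I,\mathsf V,\dots,\mathsf V)\,\big[\mathsf T_q(f)\otimes vv^*+I\otimes\Pi\big].$$
By \eqref{eigen}, $\mathsf V$ is within $K\alpha^2$ of $\mathsf V_0=e^{-i\vartheta}vv^*+\Pi\mathsf V\Pi$. With $\mathsf V_0$ in place of $\mathsf V$, both factors preserve $\C^q\otimes v$ and its orthogonal complement. On the first of these spaces the left factor is unitary, and on the second the right factor is the identity. Consequently
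$$\|(I-\Gamma)^{\pm1}\|\le1+\eta,\qquad\eta=\tfrac\pi2\alpha+K\alpha^2.$$

{\it Step 3: the cycle.}
Apply Lemma \ref{lem:realize}. The rows in block $0$ vanish. For $1\le k<q$, let round $k$ consist of the moves in block $k$, and let round $q$ be the closing move. Success means that the closing move ends at $I$.

Take $r=1$ in \eqref{recursion}, and start from the vector equal to $\xi_0=\mathsf Vv$ in block $0$ and to zero elsewhere. By (b) and induction, $\Sigma\bar X_k=(\xi_0,\dots,\xi_k,0,\dots,0)$ for $k<q$, where
$$\xi_k=\sum_{j<k}\Gamma_{kj}\xi_j=-\sum_{j<k}f_{k-j}\,\mathsf Vvv^*\xi_j.$$
Therefore $\xi_k=y_k\xi_0$, where the $y_k$ are the Taylor coefficients of $1/F$ and $F=1-\nu+\nu f$. By \eqref{nu}, $F$ vanishes at $z_0=1-e^{-\vartheta'/\alpha}$, and $q(1-z_0)\ge c\alpha^{-2}$. Lemma \ref{lem:zero} and (c) show that on success the length of the conditional mean is multiplied by at least
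$$\varrho=c\,\exp\big(c\alpha^{-2}-\pi/(6\alpha)\big).$$
The probability of success is of order $\alpha$. So the cycle is $1$-expanding for small $\alpha$.

Lemma \ref{lem:renew} now gives a problem with $\|G\|_\infty\le4\eta+K\eta^2=2\pi\alpha+O(\alpha^2)$ in real dimension $2q^2$, and $\alpha\log(2q^2)\to2\pi/3$ as $\alpha\to0$. Choose $\kappa'\in(4\pi^2/3,\kappa)$ and $\alpha=\kappa'/(2\pi\log n)$. For large $n$ we get $2q^2\le n$ and $\|G\|_\infty\le\kappa/\log n$.

\smallskip
(ii) Fix $\kappa'\in(\pi^2,\kappa)$. The first sine coefficient of ${\rm sign}(\sin\theta)$ is $4/\pi>4\pi/\kappa'$. A Fej\'er mean of this function therefore gives a real polynomial $p(z)=\sum_{l\ge1}p_lz^l$ with $p_1>4\pi/\kappa'$ and $|{\rm Im}\,p|\le1$ on the unit circle. The constants below may depend on $p$ and $\kappa'$. For a large integer $r$, put $\alpha=\kappa'/(4\log r)$ and
$$g(z)=\frac1\pi\sum_{k=1}^{r-1}\Big(\frac1k-\frac1r\Big)(z^k-z^{-k}),\qquad f(z)=\alpha\,g(z)\,p(z^r).$$
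On the circle, $g(e^{i\theta})$ is a Fej\'er mean of $i(1-\theta/\pi)$, $0<\theta<2\pi$. It is thus purely imaginary and bounded by $1$. So $f$ is a real polynomial with $f(0)=f(1)=0$, and $|{\rm Re}\,f|\le\alpha$ and $|f|\le K\alpha$ in the disc. It follows that $|1-f|^{\pm1}\le1+\alpha+K\alpha^2$ there.

Let $\tilde f$ be the sum of the terms of $f$ of degree at least $r$. The omitted terms are $-\pi^{-1}\alpha p_1(\frac1k-\frac1r)z^{r-k}$ for $1\le k<r$. Hence
$$\tilde f(1)=\frac{\alpha p_1}\pi\sum_{k=1}^{r-1}\Big(\frac1k-\frac1r\Big)\longrightarrow\frac{\kappa'p_1}{4\pi}>1\qquad(r\to\infty).$$
The degree of $\tilde f$ is at most $Kr$, and the absolute values of its coefficients sum to at most $K\alpha\log r\le K$. Thus $F=1-\tilde f$ satisfies $|F|\le K$ and $|F'|\le Kr$ in the disc. Since $F(0)=1$ and $F(1)\le-c$, it has a real zero $z_0\in(0,1-c/r]$.

Let $d=r\lceil\log^2r\rceil$. On $\C\oplus\C^d$, with coordinates $0,\dots,d$, define
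$$\Gamma=\begin{pmatrix}0&0\\ \alpha^2e_1&\mathsf T_d(f)\end{pmatrix}.$$
Lemma \ref{lem:realize} applies with $\eta=\alpha+K\alpha^2$. For $1\le k\le d$, let round $k$ be the move of coordinate $k$. Follow these by $r-1$ empty rounds, the closing move, and $r-1$ more empty rounds. Start \eqref{recursion} from $x=e_0$.

In round $k$, the vector $\bar X_{k-r}$ is supported on coordinate $0$ and the coordinates $j\le k-r$. So only the coefficients of $\tilde f$ act on the latter. By (b), $\Sigma\bar X_d=(1,\alpha^2y_0,\dots,\alpha^2y_{d-1})$, where the $y_k$ are the Taylor coefficients of $1/F$. Lemma \ref{lem:zero} and (c) allow us to take $\varrho=c\,\alpha^2r^{-1/2}\exp(c\log^2r)$. The probability of success is of order $\alpha$, so the cycle is $r$-expanding for large $r$.

Finally take $r=\lfloor n/\log^3n\rfloor$. For large $n$ we have $2(d+1)\le n$, and Lemma \ref{lem:renew} gives a problem with $\|G\|_\infty\le4\alpha+K\alpha^2\le\kappa/\log n$.
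\end{proof}

\begin{corollary}
The relations \eqref{main} hold, and they remain true if $\e_n^{\rm s}$ and $\e_n^{\rm d}$ are defined using only the problems \eqref{model}. For every large $n$, some problem \eqref{model} tolerates sampling but not delay.
\end{corollary}

\begin{proof}
Combine Theorem \ref{thm:conv} (ii), (iii) with Theorem \ref{thm:div}. For the last assertion take $\pi^2<\kappa<4\pi^2/3$.
\end{proof}

\section{Sharpness of the Constant $1/2$}\label{sec:half}

The constant in Theorem \ref{thm:conv} (i) came from Doob's inequality. That inequality is nearly attained by a martingale stopped when it falls to half of its running maximum; compare \cite{DG}. Indefinite weights let us make a lagged optimal loop behave in this way.

\begin{theorem}\label{thm:half}
For every $\beta_0>1/2$ there is a problem with $n=m=1$ that satisfies {\rm(A1)--(A2)}, has $\beta\le\beta_0$, and for which $J(1;u_h^{\rm s})\ge e^{c/h}$ and $J(1;u_h^{\rm d})\ge e^{c/h}$ for some $c>0$ and all small $h$.
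\end{theorem}

\begin{proof}
Fix $\eta\in(0,1/50]$ with $(1+\eta)/2\le\beta_0$, and a large number $\ell$.

\smallskip
{\it Step 1: the data.}
Take $A=B=C=Q=S=0$. Use the events $\Omega_j$ and the cells from the proof of Lemma \ref{lem:renew}, and split each middle third into two halves. Let $D=1$ on the first halves and $D=0$ elsewhere. We construct $P$ and $\Th$ forward in time. Each round starts from $P=0$.

In the first half, run the time-changed Brownian motion $b$ until it hits $-1/2$ or $\eta$, or until its quadratic variation $[b]$ reaches $\ell$. Put $\Th\,dW=db$ and $P=[b]-b$. The round fails unless $b$ ends at $\eta$. If it does end there, let $P_1$ be the value reached by $P$. In the second half put $P=P_1(1+b')$, where $b'$ is a new time-changed Brownian motion stopped at $-1$ or $\ell-1$. The round succeeds if $b'$ ends at $-1$, in which case $P$ is back at $0$.

Between rounds and after a failure, $P$ is constant. The process $\Th$ vanishes except where it was defined above. Then $|P|\le\ell(\ell+1)$. Set $R=1-D^2P$ and $G=P(T)$. These data satisfy (A1), and \eqref{gain} and \eqref{sre} hold with $H=1$.

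\smallskip
{\it Step 2: the size of the gain.}
The function $f(b)=(b+\frac12)(\frac12+\eta-b)$ is nonnegative on $[-\frac12,\eta]$, with $f''=-2$ and $f(\eta)=f(0)$. Let $Y$ be $0$ after a failure. Before that, let $Y=f(b)$ in first halves and $Y=f(0)$ at other times. Then $Y+\int_0^\cdot\Th^2ds$ is a nonnegative local supermartingale, so
$$\E_\sigma\int_\sigma^T\Th^2ds\le\max f=\Big(\frac{1+\eta}2\Big)^2\le0.2601.$$

{\it Step 3: uniform convexity and optimality of $\Th$.}
Let $y(s)=0.01+\E_s\int_s^T\Th^2dr$, and write $dy=-\Th^2ds+\zeta\,dW$. The process $E=e^{-4y}$ stays in a compact subset of $(1/3,1)$, because $4\times0.2701<\log3$. For a control $u=\Th X+v$, put $a=\Th X$ and $z=\zeta X$. Then $dX=(a+Dv)dW$, and the drift of $(1-E)X^2$ is
$$(1-E)(a+Dv)^2-4Ea^2+8Ez(a+Dv)-8Ez^2.$$
At $v=0$ this equals $(1-3E)a^2-2E(a-2z)^2$, which is uniformly negative definite in $(a,z)$. So the drift is at most $-ca^2+Kv^2$, and localization gives
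$$\|\Th X\|_2^2\le K\big(x^2+\|v\|_2^2\big).$$
For $u\in\cU$, It\^o's formula for $PX^2$ gives $J(x;u)=P(0)x^2+\|v\|_2^2$. Taking $x=0$ proves (A2). Taking $v=0$ shows that the exact feedback is square-integrable and optimal. The same argument applies conditionally from any initial time. Thus $P$ is the process of Lemma \ref{lem:sxy}, and $\beta\le\beta_0$ by Step 2.

\smallskip
{\it Step 4: divergence.}
Given $h$, choose $j$ as in the proof of Lemma \ref{lem:renew} with $r=1$. On $\Omega_j$, each successful round multiplies the sampled or delayed state by exactly $1+\eta$. The probability $p$ of success tends to $1/(1+2\eta)$ as $\ell\to\infty$, so $p(1+\eta)^2>1$ for large $\ell$. As in that lemma, $\|u\|_2^2\ge\E|X(T)|^2-1\ge e^{c/h}$ for small $h$. The conclusion follows from \eqref{excess}.
\end{proof}

\section{An Illustrative Example}\label{sec:ex}

High dimension is needed only to make the coupling small. Divergence itself occurs in the scalar version of \eqref{model}.

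\begin{example}
Let $n=1$. Since a constant factor in $N$ does not change the gain, we start the cycle from $N=4$. In the first round, $N$ moves to $8$ or to $1$. If it reaches $8$, then in the second round it moves to $4$ or to $64$. Success is the path $4\to8\to4$, which has probability $\frac37\cdot\frac{14}{15}=\frac25$.

The integral of $1/y$ against a triangular density is twice the second divided difference of $y\log y$ at the three nodes. So on success, \eqref{mean} gives $\bar L=\frac{32}{21}\log2$ in the first round and $\bar L=-\frac{34}{105}\log2$ in the second. Hence
$$\varrho=\Big(1+\frac{32}{21}\log2\Big)\Big(1-\frac{34}{105}\log2\Big)>1.59>\sqrt{5/2},$$
and the cycle is $1$-expanding. Lemma \ref{lem:renew} yields a terminal weight $G$ with values in $\{0,15,63\}$ for which both the sampled and the delayed cost from $x=1$ exceed $e^{c/h}$ for small $h$. Along a successful cycle the exact optimal state doubles and then halves. The conditional mean of the lagged state slightly more than doubles, and then loses less than a quarter of its size.

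In the other direction, for $n=1$ Lemma \ref{lem:energy} (i) gives $\beta\le\sqrt{1+\e}-1$. By Theorem \ref{thm:conv} (i), every scalar problem satisfying (A1)--(A3) with $\e<5/4$ tolerates all lags. Thus $\e_1^{\rm s}$ and $\e_1^{\rm d}$ lie in $[5/4,63]$. Extending $G$ by zero and using Theorem \ref{thm:conv} (ii), we obtain for every $n$
$$\frac2{7+\pi^{-1}\log n}\le\e_n^{\rm s},\ \e_n^{\rm d}\le63.$$
\end{example}

\section{Concluding Remarks}\label{sec:rem}

Uniform convexity guarantees that the optimal control has a closed-loop representation. It does not guarantee that this representation remains nearly optimal when the state is measured with a small lag, and neither does the standard condition. Under (A3), a coupling of order $1/\log n$ with a small enough constant does guarantee it. For sampling we have identified the constant asymptotically. By Proposition \ref{prop:upper}, the growth in our counterexamples is the fastest possible, up to the value of $c$.

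The counterexamples use weights that depend on the Brownian path at arbitrarily fine time scales, and the growth we exhibit comes from events of small probability. We have not determined the asymptotic constant for delay within $[2\pi,\pi^2]$, the critical couplings for a fixed $n$, or what happens when $\beta=1/2$.

\end{document}
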